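# AFFINE REDUCTIONS TO SOME LP RELAXATIONS NEED EXPONENTIAL SIZE OR HIGH ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Průša and Werner represented every polytope in standard form as a scaled projection of the *optimal* set of a nearly linear-size LP relaxation of set cover/packing, facility location, maximum satisfiability, maximum independent set, or multiway cut. We prove unconditional limits on strengthening these reductions. First, some polytopes described by $O(n)$ variables and three-term equations are not affine images of the *feasible* set of any of these relaxations with $2^{o(n)}$ variables. Second, for some centrally symmetric polytopes with at most $2n$ facets, an affine reduction that tolerates relative error $\varepsilon$ in the relaxation needs $N$ variables with $\log N=\Omega(\varepsilon^2n/\log^2n)$ (for multiway cut, $\log^9N$ replaces $\log N$). For general packing programs this is tight up to logarithmic factors. Third, suppose that only optimal values must be preserved, by a packing program with fixed constraints and a nonnegative objective that is affine in the input objective. We give an explicit polytope in $\mathbb R^n_+$ with a linear-size extended formulation for which every such program of size $\exp(n^{o(1)})$ loses a factor $n^{1/2-o(1)}$. The factor $\sqrt n$ is always attainable with one constraint.

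**Key words.** linear programming relaxation, positive linear program, approximation-preserving reduction, convex polytope, extension complexity

**AMS subject classifications.** 52B12, 68Q17, 90C05, 90C27

## 1. Introduction.

Packing and covering linear programs can be solved approximately by simple and fast algorithms [13]. Solving them exactly is as hard as general linear programming (LP). Průša and Werner [14] proved this under nearly linear-time reductions for the LP relaxations of many combinatorial problems. Their reductions are of two kinds. A *weak* reduction maps the optimal set of the relaxation affinely onto the input polytope. A *strong* reduction does so with the whole feasible set, and therefore also carries over approximate solutions. They found strong reductions for exact cover, three-dimensional matching, and constraint satisfaction. For the problems named in the abstract they found only weak ones.

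Can the weak reductions be made strong, perhaps at polynomial cost? If not, how accurately must the relaxation be solved? Section 7.3 of [14] suggests that the weight needed to enforce the optimal face may make approximate solutions useless. Section 7.4 proposes to study extended formulations restricted to such families of polytopes. We show the following.

1. Strong reductions to these relaxations need $2^{\Omega(n)}$ variables for some inputs with $O(n)$ variables, even if a constant-factor distortion is allowed.

2. For centrally symmetric polytopes with $2n$ facets, the largest relative error that polynomial-size affine reductions to packing programs can always tolerate is $n^{-1/2}$, up to logarithmic factors. The other relaxations do no better.

3. For packing programs, giving up the solutions and keeping only the optimal values does not remove the obstacle, provided the input objective enters affinely through a nonnegative output objective. The best approximation factor at polynomial size is $\sqrt n$, up to logarithmic factors. The hard input is itself a packing polytope, namely the independent set polytope of a cograph.

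The bounds use no complexity assumption and allow arbitrary real coefficients and unlimited construction time. They concern reductions whose output constraints depend on the input polytope but not on the input objective.

The closest earlier separation is conditional. Approximating general LP is P-complete [18], while positive LP has fast parallel approximation algorithms [13]. As the discussion in [14, section 6] indicates, this rules out approximation-preserving reductions computable in NC, unless P = NC. Conditional hardness of packing at high accuracy is proved in [12], and oracle lower bounds in [5]. A reduction to two-commodity flow with polynomial loss of accuracy is given in [6]. Lower bounds for all extended formulations, such as [3, 9], do not apply, because our polytopes have small ones. Exponential bounds for a different restricted class, simple extensions, appear in [11]. We know of no earlier unconditional size bounds of the kinds 1–3.

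The argument in section 3 adapts a technique from the study of unconditional structure in Banach spaces [7, 4]. The example in section 5 is an iterated $\ell_1/\ell_\infty$ sum. Iterated sums are known to have large martingale constants [15], but we do not use those estimates. The upper bounds rest on standard maximum-volume arguments [1, 8, 17].

## 2. Overview.

This section fixes the model and states the results.

**2.1. Assumptions.** By a *relaxation* we mean a feasible linear program with finite optimal value, of one of the following forms. Its objective is $w^Tq$ with $w\ge0$.

- *Packing and covering:* maximize over $Aq\le b$, $q\ge0$, or minimize over $Aq\ge b$, $q\ge0$, where $A,b\ge0$. This includes set packing, set cover, and the clique relaxation of independent set.
- *Facility location:* minimize over $\sum_ix_{ij}=1$, $0\le x_{ij}\le y_i$, $y\ge0$, where $(i,j)$ ranges over the permitted facility–city pairs.
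- *Maximum satisfiability:* maximize $\sum_jw_jz_j$ over variables in $[0,1]$ with $z_j\le\sum_{i\in V_j^+}x_i+\sum_{i\in V_j^-}(1-x_i)$. Clauses are nonempty.
- *Multiway cut:* minimize $\sum_{uv}w_{uv}\sum_iz_{uvi}$ over $z_{uvi}\ge|x_{ui}-x_{vi}|$. Each $x_u$ is a probability vector indexed by the terminals, and $x_{ii}=1$ for each terminal $i$.

These include all the relaxations of [14, section 4]. We write $N$ for the number of variables, $R$ for the feasible set, and $\mathrm{opt}$ for the optimal value. Put
$$R_\varepsilon=\{q\in R\mid |w^Tq-\mathrm{opt}|\le\varepsilon\,\mathrm{opt}\}.$$

As in [14], an LFE-BIN3 instance is a system $Ax=b$, $x\ge0$ with 0-1 data and at most three variables per equation. A polytope has a *description of length* $m$ if it is an affine image of the solution set of such a system with at most $m$ variables and equations. By [14, Theorem 2.7], it then has strong reductions with $O(m)$ variables to exact cover, three-dimensional matching, and constraint satisfaction.

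**2.2. Reductions that preserve solutions.** Throughout, $\pi$ denotes an affine map.

THEOREM 2.1. *Fix $D\ge1$. For every large power of two $n$ there is a polytope $P=-P$ with a description of length $O(n)$ such that every relaxation with $P\subseteq\pi(R)\subseteq DP$ has $N\ge2^{\Omega(n)}$. The implied constants depend only on $D$.*

*Proof.* See sections 3 and 4. ∎

A strong reduction of the describing LFE-BIN3 instance would give one of $P$, so it too needs $2^{\Omega(n)}$ variables. The order of the exponent is optimal. A polytope in standard form with $m$ variables has at most $2^m$ vertices. It is therefore an affine image of the set packing polytope $\{q\ge0\mid1^Tq\le1\}$ with $N\le2^m$.

For $P=-P$, $0<\varepsilon\le1$, and $D\ge1$, an *$(\varepsilon,D)$-reduction* of $P$ is a relaxation together with a map $\pi$ such that
$$P\subseteq\pi(R_\varepsilon)\subseteq DP.\tag{1}$$
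Thus the image of an $\varepsilon$-optimal solution may violate each inequality of $P$ by a factor $D$.

THEOREM 2.2. *For every large power of two $n$ there is a polytope $P=\{y\in\mathbb R^d\mid-1\le By\le1\}$, with $B\in\{-1,1\}^{n\times d}$ and a description of length $O(n\log n)$, all of whose $(\varepsilon,D)$-reductions satisfy*
$$\log^a(2N)=\Omega\Big(\frac{\varepsilon^2n}{D^2\log^2n}\Big).$$
*Here $a=9$ for multiway cut and $a=1$ for the other relaxations.*

*Proof.* See sections 3 and 4. ∎

THEOREM 2.3. *In each of the following cases there is a packing program with $\pi(R_0)=P$ and the stated properties.*

(a) *Let $P=\{y\in\mathbb R^d\mid-1\le By\le1\}$ be bounded, where $B$ has $n$ rows and $d\ge2$. Let $0<3\varepsilon\le\delta\le1$. The program has $2n+1$ constraints, $\log N=O((1+d\varepsilon^2/\delta^2)\log d)$, and $\pi(R_\varepsilon)\subseteq(1+\delta)P$.*

(b) *Let $P=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}$ be a polytope of dimension $d\ge1$. The program has $n+d$ constraints, $N=2d$, and $\pi(R_\varepsilon)\subseteq P+2\varepsilon d(P-P)$ for all $\varepsilon>0$.*

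*Proof.* See section 6. ∎

So the polytope of Theorem 2.2 has a polynomial-size $(\varepsilon,2)$-reduction to packing when $\varepsilon=n^{-1/2}$. It has none when $\varepsilon=\omega(n^{-1/2}\log^{3/2}n)$.

**2.3. Reductions that preserve values.** For a nonempty polytope $P\subseteq\mathbb R_+^n$, let
$$f(c)=\max\{c^Tx\mid x\in P\},\qquad C=\{c\ge0\mid f(c)\le1\}.$$
A *value reduction* is a family of packing programs
$$g(c)=\max\{(w+Lc)^Tq\mid Aq\le b,\ q\ge0\},\qquad A\in\mathbb R_+^{M\times N},\quad b\ge0,\tag{2}$$
such that $w+Lc\ge0$ and $g(c)<\infty$ for all $c\in C$. The matrix $L$ may have entries of both signs. No solution of the input has to be recovered.

THEOREM 2.4. *Let $n=4^k$ with $k\ge1$. There is an explicit $n$-vertex cograph whose independent set polytope has a description of length $O(n)$ and the following property. For every value reduction, some $c\ge0$ with $f(c)=1$ satisfies*
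$$|g(c)-g(0)|\le\theta\max_Cg,\qquad\text{where}\quad\theta=O\Big(\frac{k^4\log(2M)\log(2kN)}{\sqrt n}\Big).$$

*Proof.* See section 5. ∎

COROLLARY 2.5. *Consider a value reduction of this polytope. If $f\le g\le Df$ on $C$, then $D\ge1/\theta$. If $|g-\tau-f|\le\frac14$ on $C$ for a constant $\tau$, then $\tau\ge1/(2\theta)-\frac54$.*

*Proof.* Take $c$ from Theorem 2.4. In the first case, $g(c)-g(0)\ge1$ and $\max_Cg\le D$. In the second, $g(c)-g(0)\ge\frac12$ and $\max_Cg\le\tau+\frac54$. ∎

The constant $\tau$ is the offset caused by adding a face-supporting objective, as discussed in [14, section 7.3]. If $M,N\le\exp(n^{o(1)})$, both $D$ and $\tau$ are at least $n^{1/2-o(1)}$. The bound on $D$ is matched by the following standard consequence of John's theorem (compare [8]).

THEOREM 2.6. *Every nonempty polytope $P\subseteq\mathbb R^n_+$ has a value reduction with $M=1$, $N\le n^2+1$, and $f\le g\le\sqrt n\,f$ on $C$.*

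*Proof.* See section 6. ∎

## 3. An intermediate obstruction.

Here we isolate a property of convex sets that prevents them from projecting onto certain sections of the cube. Section 4 verifies the property for the relaxations.

Let $\Delta=-\Delta$ be convex. A finite set $G$ of vectors is a *$\kappa$-frame* for $\Delta$ if every $z\in\Delta$ has an expansion $z=\sum_{g\in G}z_gg$ such that
$$\sum_{g\in G}\pm z_gg\in\kappa\Delta\quad\text{for all choices of signs.}$$
A subspace $E\subseteq\mathbb R^n$ is *$(\eta,\rho)$-spread* if $\dim E\ge0.9n$ and every $u\in E$ can be split as $u=u'+u''$ with
$$\|u'\|_1\le\eta\|u\|_1,\qquad\|u''\|_2\le\rho\|u\|_1/\sqrt n.$$

LEMMA 3.1. *Let $n\ge17$, let $E$ be $(\eta,\rho)$-spread, and let $P=E\cap[-1,1]^n$. Suppose that $K$ is convex, $P\subseteq\pi(K)\subseteq DP$, and $G$ is a $\kappa$-frame for $K-K$. Then*
$$\frac1{40\kappa D}\le\eta+\rho\sqrt{\frac{2\ln(2|G|)}n}.\tag{3}$$

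*Proof.* Let $\sigma\in\{-1,1\}^n$ be uniformly random, and put $h(\sigma)=\max_{x\in P}\sigma^Tx$. We estimate $\mathbb Eh$ in two ways.

By LP duality, $h(\sigma)=\min_{y\in E^\perp}\|\sigma-y\|_1$. The sets $\{i\mid y_i\ge0\}$ with $y\in E^\perp$ form a family of VC dimension at most $\dim E^\perp\le n/10$. By the Sauer–Shelah lemma, there are at most $\sum_{i\le n/10}\binom ni\le2^{0.47n}$ such sign patterns. The same sum bounds the size of a Hamming ball of radius $n/10$. So, with probability at least $1-2^{-0.06n}\ge\frac12$, the vector $\sigma$ differs from every pattern in more than $n/10$ places. Each such place contributes at least 1 to $\|\sigma-y\|_1$. Hence $\mathbb Eh\ge n/20$.

Let $\pi_0$ be the linear part of $\pi$, and put $u_g=\pi_0(g)$. Since $0\in P$, we have $P\subseteq\pi_0(K-K)\subseteq2DP$. Therefore each $x\in P$ has an expansion $x=\sum z_gu_g$ all of whose signed sums lie in $2\kappa DP$. Flipping one sign shows that $u_g\in E$ whenever $z_g\ne0$. Choosing the signs to suit coordinate $i$ gives $\sum_g|z_g||u_{gi}|\le2\kappa D$. Summing over $i$, we get $\sum_g|z_g|\|u_g\|_1\le2\kappa Dn$. Consequently,
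$$h(\sigma)\le2\kappa Dn\max\big\{|\sigma^Tu_g|/\|u_g\|_1\ \big|\ g\in G,\ 0\ne u_g\in E\big\}.$$
Split each of these $u_g$ into its two parts. The first parts contribute at most $\eta$ to the maximum. By the subgaussian maximal inequality, the second parts contribute at most $\rho\sqrt{2\ln(2|G|)/n}$ in expectation. ∎

LEMMA 3.2. *For every large power of two $n$, the following subspaces $E\subseteq\mathbb R^n$ exist.*

(a) *For fixed $\eta\in(0,1]$, an $(\eta,O(1))$-spread subspace such that $E\cap[-1,1]^n$ has a description of length $O(n)$.*

(b) *A $(0,O(\log n))$-spread subspace, spanned by orthogonal $\pm1$ vectors, such that $E\cap[-1,1]^n$ has a description of length $O(n\log n)$.*

*Proof.* Give each variable $x$ a complement by the equation $x+\bar x=1$. Then $x=y$ is expressed by $x+\bar y=1$, and $x+y=z$ by $x+y+\bar z=1$. These relations also express halving and averaging. After the substitution $u=2x-1$, each of the relations $u=0$ and $u=(u_1\pm u_2)/2$ on $[-1,1]$ thus costs $O(1)$ variables and equations.

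(a) Put $\alpha=\eta/4$. There is a bipartite graph with $n$ left vertices of degree $\ell=O(1)$ and at most $n/10$ right vertices in which every left set $S$ of size at most $2s$ has at least $(1-\alpha)\ell|S|$ neighbors, where $s=\Omega(n)$ [2, Proposition 6]. Let $E\subseteq\mathbb R^n$ be the kernel of its adjacency matrix.

By [2, Lemma 16], any $s$ coordinates of a vector $u\in E$ carry at most a fraction $2\alpha/(1-2\alpha)\le\eta$ of $\|u\|_1$. Let $u'$ consist of the $s$ coordinates of largest magnitude. The others have magnitude at most $\|u\|_1/s$, so $\|u''\|_2^2\le\|u\|_1^2/s$. Each equation of $E$, padded with zeros, is checked by a balanced tree of averages. The total cost is proportional to the number of edges.

(b) By [10, Theorem 3], the $n\times n$ Walsh–Hadamard matrix has a set of at least $0.9n$ columns on whose span
$$\|u\|_2\le O\big(\sqrt{\log n}\,(\log\log n)^{5/2}\big)\|u\|_1/\sqrt n.$$
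Let $E$ be this span. The fast Walsh–Hadamard transform computes all normalized Walsh coefficients by $n\log_2n$ operations $(u_1\pm u_2)/2$. We require the coefficients outside the chosen set to vanish. ∎

## 4. Frames for LP relaxations.

Write $\Delta_\varepsilon=R_\varepsilon-R_\varepsilon$. This section proves the following statement and then deduces Theorems 2.1 and 2.2.

THEOREM 4.1. *For every relaxation and $0<\varepsilon\le1$, the set $\Delta_\varepsilon$ has a $(\kappa/\varepsilon)$-frame of at most $2N$ vectors. Here $\kappa=O(\log^4(2N))$ for multiway cut with nonzero objective, and $\kappa$ is an absolute constant otherwise.*

Fix an optimal solution $q^0$. Contracting toward $q^0$ shows that $\Delta_\varepsilon\subseteq\Delta_\lambda\subseteq(\lambda/\varepsilon)\Delta_\varepsilon$ for $\lambda\ge\varepsilon$. It therefore suffices to treat $\varepsilon=1$. Subtracting two expansions also gives the following criterion, for $\lambda\ge1$.

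(∗) Suppose that each $q\in R_1$ equals a fixed vector plus a combination $\sum q_gg$ all of whose signed sums lie in $\Delta_\lambda$. Then $G$ is a $2\lambda$-frame for $\Delta_1$.

**4.1. Packing and covering.** Use the unit vectors. A signed copy of $q\in R_1$ has the form $q'-q''$ with $0\le q',q''\le q$. For packing, $q',q''\in R=R_1$. For covering, $q^0+q'$ and $q^0+q''$ lie in $R_2$. So (∗) applies with $\lambda=2$.

**4.2. Maximum satisfiability.** Here $R_1=R$, and $R$ contains every point with $x_i\in[\frac13,\frac23]$ and $z_j\in[0,\frac13]$. Thus $\Delta_1\subseteq[-1,1]^N\subseteq3\Delta_1$, and the unit vectors form a 3-frame.

**4.3. Facility location.** Let $x^0_{\cdot j}$ be the part of $x^0$ that belongs to city $j$. Use the vectors $g_{ij}=e_{ij}-x^0_{\cdot j}$ and the unit vectors $e_i$ of the variables $y_i$. Every $(x,y)\in R_1$ equals $(x^0,0)+\sum x_{ij}g_{ij}+\sum y_ie_i$. Each signed sum is a difference of two points of the form
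$$\Big(x^0+\sum x'_{ij}g_{ij},\ \ y^0+y+y'\Big),\qquad0\le x'\le x,\quad0\le y'\le y.$$
Coordinate $ij$ of such a point is $x'_{ij}+(1-\sum_lx'_{lj})x^0_{ij}$, which lies in $[0,x_{ij}+x^0_{ij}]$. For each $j$ these coordinates sum to 1. So the point is feasible, and its cost is at most $5\,\mathrm{opt}$. Hence (∗) applies with $\lambda=4$.

**4.4. Multiway cut.** Put $\operatorname{var}(d)=\sum_{uv}w_{uv}\|d_u-d_v\|_1$. Let $\mathcal D$ be the set of pairs $(d,h)$ such that $d$ vanishes at the terminals and
$$\sum_id_{ui}=0,\qquad\|d_u\|_1\le2,\qquad\operatorname{var}(d)\le4\,\mathrm{opt},\qquad\sum_{uv,i}w_{uv}|h_{uvi}|\le4\,\mathrm{opt}.$$
Then $\Delta_1\subseteq\mathcal D$. Conversely, let $(d,h)\in\mathcal D$ have positive and negative parts $d^\pm,h^\pm$. Define
$$x_u^\pm=d_u^\pm+(1-\tfrac12\|d_u\|_1)x_u^0,\qquad z^\pm_{uvi}=|x^+_{ui}-x^+_{vi}|+|x^-_{ui}-x^-_{vi}|+h^\pm_{uvi}.$$
These two points are feasible and differ by $(d,h)$. We have $\operatorname{var}(x^\pm)\le\frac32\operatorname{var}(d)+\operatorname{var}(x^0)\le7\,\mathrm{opt}$, so each costs at most $18\,\mathrm{opt}$. Therefore $\mathcal D\subseteq17\Delta_1$, and it suffices to find a frame for $\mathcal D$.

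For $h$, use the unit vectors. If $w=0$, the vectors $e_{ui}-e_{u1}$, with $u$ nonterminal and $i\ne1$, complete a 2-frame.

For general $w$, merge the terminals into one vertex $o$, and call the resulting vertex set $V$. Let $w(S)$ be the total weight of the edges leaving $S\subseteq V$. We use the following theorem of Räcke [16], applied to each component if the edges of positive weight do not connect $V$.

*There is a rooted tree of height $H=O(\log|V|)$ whose root is $V$, whose leaves are the singletons, and in which the children of each set partition it, with the following property. Give the edge above $S$ capacity $w(S)$. Then every multicommodity demand between leaves that can be routed in the tree can be routed in the graph, with capacities $w$, at congestion $\alpha=O(\log^3|V|)$.*

After suppressing nodes with one child, the tree has fewer than $2|V|$ nodes. From a node $S$, descend to a random leaf by repeatedly choosing a child with probability proportional to its capacity (arbitrarily if all are zero). Let $\mu_S$ be the distribution of this leaf. For a node $S$ with parent $S'$, put $y_S=\mathbb E_{\mu_S}d-\mathbb E_{\mu_{S'}}d$. Telescoping and $d_o=0$ give
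$$d_u=\sum_{S\ne V}\sum_{i\ne1}y_{Si}\,\big(1_S(u)-1_S(o)\big)(e_i-e_1).\tag{4}$$
This expands $d$ in vectors that do not depend on $d$. Together with the unit vectors for $h$, there are at most $2N$ of them.

For each $S\ne V$, send $w(S)$ units between independent leaves drawn from $\mu_S$ and $\mu_{S'}$. Route them across the edge $SS'$ and down the two random descents. The capacity of a node is at most the sum of the capacities of its children. Hence the descents starting at one node load each edge below it by at most twice its capacity. The total congestion in the tree is thus at most $2H+1$. Routing this demand in the graph and using the triangle inequality, we obtain
$$\sum_Sw(S)\|y_S\|_1\le(2H+1)\,\alpha\operatorname{var}(d).$$

Let $d'$ be any signed version of (4). It vanishes at $o$, and each $d'_u$ has coordinate sum zero. At most $2H$ sets contribute to $d'_u$, and $\|y_S\|_1\le4$, so $\|d'_u\|_1\le16H$. Also
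$$\operatorname{var}(d')\le2\sum_Sw(S)\|y_S\|_1=O(H\alpha)\operatorname{var}(d).$$
We have an $O(H\alpha)$-frame, which completes the proof of Theorem 4.1. ∎

**4.5. Proofs of Theorems 2.1 and 2.2.** For Theorem 2.1, replace the objective of the relaxation by zero. Then $R=R_1$, and $\kappa$ in Theorem 4.1 is an absolute constant. Take $P=E\cap[-1,1]^n$ with $E$ from Lemma 3.2(a) and $\eta=1/(80\kappa D)$. Now (3) gives $\ln(4N)=\Omega(n)$.

For Theorem 2.2, let the columns of $B$ be the spanning vectors in Lemma 3.2(b). Then $B$ maps $P$ bijectively onto $E\cap[-1,1]^n$. Apply Lemma 3.1 to $K=R_\varepsilon$ and the map $B\pi$, with the frame from Theorem 4.1. This gives
$$\kappa^2\ln(4N)\ge\frac{\varepsilon^2n}{3200\,D^2\rho^2},\qquad\rho=O(\log n).\qquad∎$$

## 5. Lower bound for value reductions.

Here we prove Theorem 2.4. Lemma 3.1 cannot serve, since the input is a packing polytope and so has a frame. We must use the number of constraints as well. The plan is to take solutions of (2) that have large value on random independent sets and cut them into pieces. The pieces are then reassembled into a nearly feasible solution that has large value on objectives built from a random clique.

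**5.1. The polytope.** Take the complete 4-ary tree of height $k$, and arrange the children of each internal node in a $2\times2$ array. The $n$ leaves are the vertices of our cograph. Two leaves are adjacent iff they descend from different rows of their lowest common ancestor.

A *row tree* contains the root and, for each of its internal nodes, exactly one row of children. A *column tree* is defined in the same way with columns. A row tree and a column tree share exactly one node on each level. The maximal independent sets are the leaf sets of row trees. Writing $1_X$ for the indicator of the leaves of $X$, we have $f(c)=\max_Xc^T1_X$ for $c\ge0$. In particular, $f(1_X)=2^k=\sqrt n$.

To describe the polytope, assign the value 1 to the root. Split the value of each internal node into two nonnegative parts, and give both children in row $i$ the $i$th part. Let each output coordinate lie between zero and the value of its leaf. This is a description of length $O(n)$.

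Let $X$ be the random row tree that takes the first row at $v$ if $\sigma_v=1$ and the second if $\sigma_v=-1$, where the signs are independent and uniform. Let $Y$ be a random column tree, chosen in the same way. Each contains a node $v$ with probability $p_v=2^{-\operatorname{depth}(v)}$.

For an internal node $v$ of height $h$, define $\psi_v\in\mathbb R^n$ to be $2^{-h}$ on the leaves below its first row, $-2^{-h}$ on those below its second row, and zero elsewhere. For leaves put $\psi_v=0$. Induction on the height gives
$$1_X=2^{-k}\mathbf 1+\sum_{v\in X}\sigma_v\psi_v.\tag{5}$$
For internal $v$, the number $|\psi_v|^T1_X$ is 1 if $v\in X$ and 0 otherwise. Hence
$$f(2^{-k}\mathbf 1)=1,\qquad f(|\psi_v|)\le1,\qquad f\Big(\sum_{v\in Y}|\psi_v|\Big)\le k.\tag{6}$$

**5.2. Concentration.** Write $v\preceq u$ if $v$ equals $u$ or descends from it. For node weights $a\ge0$ and $Z\in\{X,Y\}$, let
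$$S_u(a,Z)=\sum_{v\in Z,\ v\preceq u}a_v,\qquad m_u(a)=\sum_{v\preceq u}\frac{p_v}{p_u}a_v.$$
For both trees, $m_u(a)$ is the mean of $S_u(a,Z)$ given $u\in Z$.

LEMMA 5.1. *If $a\ge0$ and $m_u(a)\le1$ for all $u$, then for all $u$ and $Z\in\{X,Y\}$,*
$$\mathbb E\big[\exp\big(S_u(a,Z)/(k+1)\big)\bigm|u\in Z\big]\le e.$$

*Proof.* We prove the bound $\exp(m_u/(k+1-h))$ by induction on the height $h$ of $u$. For leaves it is an equality. Let $h\ge1$ and $s=1/(k+2-h)$. The sums of $m_v$ over the two pairs of children that $Z$ can choose are $\mu+d$ and $\mu-d$, where $\mu=m_u-a_u$ and $|d|\le\mu\le1$. The chosen subtrees are independent. So the expectation is at most
$$e^{sa_u+s\mu}\cosh(sd)\le\exp\big((s+s^2/2)m_u\big).$$
Finally, $s+s^2/2\le s/(1-s)=1/(k+1-h)$. ∎

LEMMA 5.2. *Let $b$ be real node weights that vanish on the leaves, and let $\lambda>0$ satisfy $m_u(b^2)\le\lambda^2$ for all $u$.*

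(a) *For $t>0$, we have $\Pr\big(|\sum_{v\in X}\sigma_vb_v|>t\lambda\big)\le4e^{-t/(k+1)}$.*

(b) *If $m_u(b^2)=\lambda^2$, then $\mathbb E\big[S_u(b^2,Y)^{1/2}\bigm|u\in Y\big]\ge\lambda/(3(k+1))$.*

*Proof.* We may assume $\lambda=1$.

(a) Put $T=\sum_{v\in X}\sigma_vb_v$ and $S=\sum_{v\in X}b_v^2$. Exposing the signs from the root downward gives $\mathbb E\exp(sT-s^2S/2)\le1$ for all real $s$. Take $s=\pm2/(k+1)$, so that $s^2/2\le1/(k+1)$. By Cauchy–Schwarz and Lemma 5.1, $\mathbb E\exp(\pm T/(k+1))\le\sqrt e<2$. Now apply Markov's inequality.

(b) Condition on $u\in Y$ and put $S=S_u(b^2,Y)$. Then $\mathbb ES=1$, and Lemma 5.1 gives $\mathbb ES^2\le2e(k+1)^2$. The claim follows from Hölder's inequality $\mathbb ES\le(\mathbb ES^{1/2})^{2/3}(\mathbb ES^2)^{1/3}$. ∎

**5.3. Proof of Theorem 2.4.** Scale the objective so that $\max_Cg=1$; if this maximum is zero, there is nothing to prove. A constraint with right-hand side zero only forces some variables to vanish. So we may write the feasible set of (2) as $Q=\{q\ge0\mid Aq\le1\}$. Define the seminorm
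$$\|c\|=\max_{q\in Q}\sum_jq_j|(Lc)_j|.$$
For $c\in C$ we have $|Lc|\le w+(w+Lc)$, and so $\|c\|\le2$. Splitting a vector into its positive and negative parts gives
$$\|c\|\le4f(|c|)\qquad\text{for all }c\in\mathbb R^n.\tag{7}$$
Also $|g(c)-g(0)|\le\|c\|$ on $C$. It suffices to find a row tree with
$$\|1_X\|=O\big(k^4\log(2M)\log(2kN)\big),\tag{8}$$
since we can then take $c=1_X/\sqrt n$.

*Step 1: assigning each variable to a node of $X$.* Put $b_{jv}=(L\psi_v)_j$ and $\beta_j=\max_v|b_{jv}|$. If $\beta_j>0$, the *scales* of $j$ are the numbers $2^i\beta_j$ for integers $-2k\le i\le k$.

We truncate $b_j$ at each scale $\lambda$, as in the usual proof of Frostman's lemma. Choose a coordinatewise maximal $a$ subject to $0\le a\le b_j^2$ and $m_u(a)\le\lambda^2$ for all $u$. Put $b_v^{j\lambda}=\operatorname{sgn}(b_{jv})\sqrt{a_v}$. Call $u$ *saturated* for $(j,\lambda)$ if $m_u(a)=\lambda^2$.

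By maximality, $b_v^{j\lambda}\ne b_{jv}$ only if $v\preceq u$ for some saturated $u$. Thus $b^{j\lambda}$ agrees with $b_j$ on every row tree that contains no saturated node. At the largest scale no node is saturated, because $m_u(b_j^2)<2^k\beta_j^2$.

Let $t=(k+1)\ln(8(3k+1)N)$. Call $X$ *good* if $|\sum_{v\in X}\sigma_vb_v^{j\lambda}|\le t\lambda$ for all $j$ and all its scales. By Lemma 5.2(a), $X$ is good with probability at least $\frac12$.

For every $X$, good or not, let $\lambda^*$ be the smallest scale of $j$ for which $X$ contains no saturated node. If $\lambda^*>\beta_j/n$, put $\lambda_j=\lambda^*/2$ and choose a node $v_j\in X$ that is saturated for $(j,\lambda_j)$. Otherwise, and also if $\beta_j=0$, put $\lambda_j=0$ and let $v_j$ be the root. For good $X$,
$$\Big|\sum_{v\in X}\sigma_vb_{jv}\Big|\le2t\lambda_j+t\beta_j/n.$$

Let $q=q(X)\in Q$ attain $\|\sum_{v\in X}\sigma_v\psi_v\|$, and put $\Phi(X)=\sum_jq_j\lambda_j$. There are fewer than $n/3$ internal nodes, so (6) and (7) give $\sum_jq_j\beta_j\le\sum_v\|\psi_v\|\le2n$. By (5), every good $X$ therefore satisfies
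$$\|1_X\|\le2+2t+2t\,\Phi(X).\tag{9}$$

*Step 2: reassembling along $Y$.* For each node $v$, define a deterministic vector $r^v\ge0$ by
$$r^v_j=\mathbb E_X\big[q_j\,1(v_j=v)\big]/p_v.$$
For a row $l$ of $A$, consider the weights $a_v=(Ar^v)_l$. Since $v_j\preceq u$ implies $u\in X$, and $Aq\le1$,
$$m_u(a)=\frac1{p_u}\,\mathbb E_X\sum_jA_{lj}\,q_j\,1(v_j\preceq u)\le1.$$
Put $r(Y)=\sum_{v\in Y}r^v$ and $\gamma(Y)=\max_l(Ar(Y))_l$. Lemma 5.1 gives $\mathbb E\exp(\gamma/(k+1))\le eM$. By Jensen's inequality,
$$\mathbb E\gamma\le(k+1)\ln(eM).\tag{10}$$

*Step 3: evaluating the new solution.* Fix $Y$, and let $\sigma'_v$ be arbitrary signs. By (6) and (7),
$$\sum_jr_j(Y)\Big|\sum_{v\in Y}\sigma'_vb_{jv}\Big|\le\gamma(Y)\Big\|\sum_{v\in Y}\sigma'_v\psi_v\Big\|\le4k\,\gamma(Y).$$
Put $\nu_j(Y)=(\sum_{v\in Y}b_{jv}^2)^{1/2}$. Average over the signs and use Khintchine's inequality with constant $1/\sqrt2$. This gives $\sum_jr_j(Y)\nu_j(Y)\le6k\,\gamma(Y)$.

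Now average over $Y$, writing $\bar\nu_j(v)=\mathbb E[\nu_j(Y)\mid v\in Y]$:
$$6k\,\mathbb E\gamma\ \ge\ \sum_{j,v}p_v\,r_j^v\,\bar\nu_j(v)\ =\ \mathbb E_X\sum_jq_j\,\bar\nu_j(v_j).$$
If $\lambda_j>0$, then $v_j$ is saturated for $(j,\lambda_j)$. Lemma 5.2(b), applied to $b^{j\lambda_j}$, gives $\bar\nu_j(v_j)\ge\lambda_j/(3(k+1))$. With (10), we conclude that
$$\mathbb E\Phi\le18k(k+1)^2\ln(eM).$$
Since $\Phi\ge0$ and $X$ is good with probability at least $\frac12$, some good $X$ has $\Phi(X)\le2\,\mathbb E\Phi$. For this $X$, (9) implies (8). ∎

## 6. Upper bounds.

The following lemma is a version of Barvinok's tensor argument [1]. Its case $\ell=1$ is the argument of John's theorem.

LEMMA 6.1. *Let $P\subseteq\mathbb R^d$ be a nonempty polytope, let $\ell\ge1$ be an integer, and put $r=\binom{d+\ell-1}{\ell}$. There is a set $W$ of at most $r^2+1$ vertices such that*
$$\max_{x\in P}|c^Tx|\le r^{1/(2\ell)}\max_{v\in W}|c^Tv|\qquad\text{for all }c.$$

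*Proof.* Assume $P\ne\{0\}$, and write $\hat v=v^{\otimes\ell}$. The tensors $\hat v$ of the vertices span a space of dimension at most $r$. Choose a convex combination $H$ of the matrices $\hat v\hat v^T$ with maximum determinant on that space. By Carathéodory's theorem, it can be supported on a set $W$ of at most $r^2+1$ vertices. First-order optimality gives $\hat x^TH^{-1}\hat x\le r$ for every vertex $x$. By Cauchy–Schwarz, $(c^Tx)^{2\ell}\le r\,\hat c^TH\hat c\le r\max_{v\in W}(c^Tv)^{2\ell}$. ∎

*Proof of Theorem 2.6.* Take $W$ from Lemma 6.1 with $\ell=1$. Maximize $\sqrt n\sum_{v\in W}(c^Tv)q_v$ subject to $\sum_vq_v\le1$ and $q\ge0$. For $c\ge0$ the weights are nonnegative, and the value lies between $f(c)$ and $\sqrt nf(c)$. ∎

*Proof of Theorem 2.3(a).* Put $\Lambda=\delta/\varepsilon\ge3$ and $\ell=\lceil2ed/\Lambda^2\rceil\le d$. Then $r\le(2ed/\ell)^\ell\le\Lambda^{2\ell}$, and also $r\le d^\ell$. Take $W$ from Lemma 6.1 and close it under negation. Then $P\subseteq\Lambda\operatorname{conv}W$. Maximize $\sum_{v\in W}q_v$ subject to $q\ge0$ and
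$$\sum_vq_v\le1,\qquad\Lambda\sum_v(1+a^Tv)\,q_v\le\Lambda+1\quad\text{for each row }a^T\text{ of }B\text{ or }-B.$$
The coefficients are nonnegative because $W\subseteq P$. Put $\pi(q)=\Lambda\sum_vq_vv$. The second group of constraints then reads $a^T\pi(q)\le1+\Lambda(1-\sum_vq_v)$. Hence the optimal value is 1, $\pi(R_0)=P$, and $\pi(R_\varepsilon)\subseteq(1+\delta)P$. ∎

*Proof of Theorem 2.3(b).* We use a maximum-volume basis, as in [17]. Choose $v_1,\dots,v_d\in P-P$ spanning a parallelepiped of maximum volume. By Cramer's rule, every vector of $P-P$ has coefficients in $[-1,1]$ in this basis.

Fix $x^0\in P$. For $q,\bar q\in\mathbb R_+^d$, put $s_j=1-q_j-\bar q_j$ and $\pi(q,\bar q)=x^0+\sum_j(q_j-\bar q_j)v_j$. Maximize $\sum_j(q_j+\bar q_j)$ subject to
$$s\ge0,\qquad\pi(q,\bar q)+\sum_js_j|v_j|\ge0.$$
These are packing constraints, because $|v_j|\pm v_j\ge0$. The optimal value is $d$, and $\pi(R_0)=P$. On $R_\varepsilon$ we have $\sum_js_j\le\varepsilon d$.

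Let $c\in\mathbb R^n$, and let $\omega$ be the width $\max_Pc^Tx-\min_Pc^Tx$. By LP duality, some $y\ge0$ satisfies $y^Tx=\max_{x'\in P}c^Tx'-c^Tx$ whenever $Ax=b$. Each $v_j$ is a difference of two points of $P\subseteq\mathbb R^n_+$, so $y^T|v_j|\le2\omega$. On $R_\varepsilon$ we therefore have
$$c^T\pi-\max_{x\in P}c^Tx=-y^T\pi\le\sum_js_j\,y^T|v_j|\le2\varepsilon d\,\omega.$$
Since $\omega$ is the support function of $P-P$ at $c$, the inclusion follows. ∎

## 7. Comments.

**7.1. Consequences for designing algorithms.** A solver for one of these relaxations that guarantees only a constant relative error cannot be turned into an approximate solver for general LP by a polynomial-size reduction of the form (1). Unless the size is superpolynomial, the error must be at most $n^{-1/2}$ times a logarithmic power. This holds for inputs with coefficients $\pm1$, so it is not caused by large coefficients or by the small scale factor used in [14].

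Our bounds do not cover nonaffine recovery of solutions, or output constraints that depend on the input objective. Some restriction is necessary when construction time is unlimited, since the reduction could simply solve its input. Likewise, section 6 proves only that certain programs exist. Their construction uses vertices of the input, and their coefficients are not 0-1.

**7.2. Remaining gaps.** For polytopes in standard form without central symmetry, Theorem 2.3(b) tolerates error of order $1/n$, while Theorem 2.2 excludes only errors above roughly $n^{-1/2}$. We do not know the correct exponent. Theorem 2.4 is proved for packing programs only, and we leave its analogue for the minimization relaxations open. Finally, Corollary 2.5 shows that a constant-factor value reduction of our cograph polytope needs size $\exp(\Omega(n^{1/4}/\log^2n))$. We do not know whether another polytope with a description of length $O(n)$ forces size $2^{\Omega(n)}$ in that model.
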